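# Possibility Theorems for Feature Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single SHAP or Integrated Gradients attribution can be no better than a coin flip for algorithmic recourse and spurious feature identification, and brute force has a cost exponential in the number of features. Bilodeau, Jaques, Koh and Kim, who proved this, asked for methods that are both reliable and efficient. We show that SHAP itself provides one, once its baseline is allowed to move. Take any bounded model and any convex family of independently randomized feature interventions within KL divergence $\kappa$ of a baseline. Repeatedly tilting the baseline by its own SHAP values reaches a *globally* $\varepsilon$-optimal intervention with probability $\exp(-O(\kappa^2/\varepsilon^2))$, for every model and in every dimension. For fixed $\kappa$ and $\varepsilon$, restarts therefore solve both end-tasks in polynomial time. Analogous guarantees hold for SmoothGrad and for baselines with weakly dependent features. Under Gap-ETH, the exponent $\kappa^2/\varepsilon^2$ is optimal among all algorithms, including those that read the model's parameters.

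## 1 Introduction

Users of feature attribution usually want to know what would happen if the input changed. A rejected applicant wants the affordable change most likely to get a loan approved. An auditor wants to know whether any alteration of an image's background can move a diagnosis. Each question ranges over a very large set of joint changes to many features, and a reliable answer must account for all of them.

Bilodeau et al. [5] identified two obstacles. First, the output of a complete and linear method, such as SHAP [20] or Integrated Gradients [33], need not help with such questions at all. Second, evaluating the model directly takes exponentially many evaluations in the number of features involved, even for Lipschitz models. Iterative perturbation methods such as mask learning [17] lie between these extremes, but it was unknown when they are reliable. The main problem left open in [5] is to find methods that are both guaranteed and computationally efficient.

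We solve this problem for end-tasks of bounded *information*, with no assumption on the model beyond bounded output. We describe an intervention by the distribution of inputs that it produces, and we measure its size by the KL divergence $\kappa$ from a baseline. Our method draws an example from the baseline, computes SHAP values there, tilts the baseline towards feature values with high attribution, and repeats. Although the objective is non-convex, one run comes within $\varepsilon$ of the global optimum with probability at least
$$\tfrac14\exp(-34\,\kappa^2/\varepsilon^2).$$
Neither the number of features nor any complexity measure of the model appears in this bound. The proof rests on completeness, one of the two axioms behind the impossibility theorem of [5].

The same argument gives a general global optimality theorem for stochastic gradient ascent. It covers SmoothGrad [32], baselines with dependent features, and deterministic counterfactuals for noise-stable models (Section 4). We also prove that the exponent cannot be improved by more than a constant factor unless Gap-ETH fails (Section 5). These results determine the worst-case complexity of the end-tasks. The constants are large, and we make no claim about practical running times.

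## 2 Problem Framework

### 2.1 The Topic of Interest: Interventions with a Budget

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ be a product of finite sets, and let $N=\sum_j|\mathcal X_j|$. Continuous features are treated in Section 4. A *model* is any function $f:\mathcal X\to[0,1]$. An *evaluation* at $y$ returns $f(y)$, or an independent unbiased estimate of it in $[0,1]$.

An *intervention* is a tuple $\nu=(\nu_1,\dots,\nu_p)$ of distributions, one for each feature, which we identify with their product. Its *value* is
$$F(\nu)=\mathbb E_{X\sim\nu}f(X).$$
The *baseline* $\mu$ is an intervention with full support. The *budget* of $\nu$ is $\mathrm{KL}(\nu\|\mu)=\sum_j\mathrm{KL}(\nu_j\|\mu_j)$. The user specifies an *action set* $\mathcal A$, which is any nonempty closed convex set of tuples. It can encode immutable features, permitted directions of change and convex costs. Two examples are useful to keep in mind.

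**Recourse.** People implement recommendations imprecisely [26], and recourse is defined in [5] by averaging over perturbations. Here $\mu_j$ describes the fluctuation of feature $j$ around its present value, and $\nu_j$ describes it after the person acts.

**Masks.** Fix an image, and let $y_j\in\{0,1\}$ record whether pixel $j$ is kept. Let $f(y)$ be the expected prediction after the other pixels are filled in by any procedure. The uniform baseline gives random masking, in the spirit of [27], and an intervention is a soft mask. The pixels themselves may be arbitrarily dependent.

A constant budget allows a rich set of interventions. With masks, budget $\kappa$ suffices to force any $\lfloor\kappa\rfloor$ pixels on or off. It also suffices to move *all* $p$ keep-probabilities by $\pm\frac12\sqrt{\kappa/p}$. Hence even a coarse net of the action set can need $e^{\Omega(p)}$ points.

### 2.2 Framing the Problem: Search and Testing

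Let $V(f)=\max_{\nu\in\mathcal A}F(\nu)$. The search problem is to find $\nu\in\mathcal A$ with $F(\nu)\ge V(f)-\varepsilon$. Following [5], we also cast end-tasks as hypothesis tests. For a threshold $v$, we test
$$\mathrm H^{(0)}:\Gamma(f)\le v\qquad\text{against}\qquad \mathrm H^{(1)}:\Gamma(f)\ge v+\varepsilon,$$
where $\Gamma$ is one of the following.

- **Recourse:** $\Gamma(f)=V(f)$.
- **Spurious features:** $\Gamma(f)=\max_{\mathcal A}F-\min_{\mathcal A}F$, where $\mathcal A$ changes only the suspect features.
- **Faithfulness** of a surrogate model $g$: $\Gamma(f)=\max_{\nu\in\mathcal A}|\mathbb E_\nu(f-g)|$.

The *specificity* of a test is its worst-case probability of a correct answer over all models satisfying $\mathrm H^{(0)}$. Its *sensitivity* is the same quantity for $\mathrm H^{(1)}$. Under random guessing the two sum to one.

### 2.3 Notation

We write $(y_{-j},a)$ for $y$ with feature $j$ set to $a$. For an array $\phi=(\phi_j(a))_{j\le p,\,a\in\mathcal X_j}$, let
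$$\langle\nu,\phi\rangle=\sum_{j,a}\nu_j(a)\phi_j(a),\qquad \|\phi\|_\nu^2=\sum_{j,a}\nu_j(a)\phi_j(a)^2 .$$
The projection onto the action set is $\Pi(\rho)=\arg\min_{\nu\in\mathcal A}\mathrm{KL}(\nu\|\rho)$. This is a convex program that does not involve the model. For masks with box constraints it amounts to clipping. The *cost* of an algorithm counts evaluations, arithmetic operations and projections. Throughout, $\kappa\ge1$ and $0<\varepsilon\le1$.

## 3 Possibility Theorems

We show that **for every bounded model, SHAP with a moving baseline finds a globally near-optimal intervention after a number of restarts that depends only on the budget and the accuracy.**

An attribution method assigns a number $\Phi(f,\nu,y)_j$ to each feature, given a model, a baseline $\nu$ and an example $y$. Its *profile* at $y$ records how the attribution of each feature depends on that feature's value:
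$$\phi^{\nu,y}_j(a)=\Phi\big(f,\nu,(y_{-j},a)\big)_j .$$
We need two properties.

**Definition 3.1 (Complete).** $\Phi$ is *complete* if $\sum_j\Phi(f,\nu,y)_j=f(y)-F(\nu)$ for all $f,\nu,y$.

**Definition 3.2 (Balanced).** $\Phi$ is *balanced* if every profile $\phi=\phi^{\nu,y}$ has entries in $[-1,1]$ and satisfies $\langle\nu,\phi\rangle=0$ and $\|\phi\|_\nu\le1$.

**Proposition 3.3.** *SHAP is complete and balanced.*

Completeness is classical. The substance of the proposition is that $\|\phi\|_\nu$ does not grow with $p$.

### 3.1 The Method

**Attribution ascent.** Set $\eta=\varepsilon/4$, $T=\lceil16\kappa/\varepsilon^2\rceil$ and $\nu^0=\Pi(\mu)$. For $t=0,\dots,T-1$:

1. Draw an example $Y\sim\nu^t$.
2. Let $\hat\phi$ be the profile $\phi^{\nu^t,Y}$.
3. Set $\rho_j(a)\propto\nu_j^t(a)\,e^{\eta\hat\phi_j(a)}$ for each $j$, and let $\nu^{t+1}=\Pi(\rho)$.

Exact attributions are not required. In step 2, each entry may be replaced by an average of $p$ independent unbiased estimates in $[-1,1]$. For SHAP, a step then uses $2pN$ evaluations (Appendix A).

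### 3.2 Main Result

**Theorem 3.4.** *Fix any model $f$, baseline $\mu$ and action set $\mathcal A$, and any complete and balanced method $\Phi$. For every $\nu^\star\in\mathcal A$ with $\mathrm{KL}(\nu^\star\|\mu)\le\kappa$, attribution ascent satisfies*
$$\mathbb P\Big[\max_{t\le T}F(\nu^t)\ge F(\nu^\star)-\varepsilon\Big]\ \ge\ \frac14\exp\Big(-\frac{34\,\kappa^2}{\varepsilon^2}\Big).$$

The theorem makes a failed search informative. If enough independent runs all fail to raise the model's output, then with high confidence no permitted intervention within the budget raises it appreciably.

There is no conflict with [5], whose tests see a single attribution with a fixed baseline. That obstruction is present in our setting too. Let $\mu$ be uniform on $\{-1,0,1\}^2$, and compare the models $\frac12$ and $\frac12(1+y_1y_2)$. At the example $(0,0)$ they have the same prediction, and both SHAP profiles vanish. Yet their optimal values at budget $2\log 3$ are $\frac12$ and $1$.

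### 3.3 Proof Sketch of Theorem 3.4

Imagine a *guided* run, in which step 1 draws $Y$ from the unknown $\nu^\star$. The features of $Y$ are independent, and the $j$th row of the profile does not depend on $Y_j$. Completeness therefore gives the exact identity
$$\mathbb E_{Y\sim\nu^\star}\big\langle\nu^\star-\nu,\ \phi^{\nu,Y}\big\rangle=F(\nu^\star)-F(\nu).\tag{1}$$
In the usual analysis of mirror ascent, concavity is used only to obtain such a relation with "$\ge$". So the guided run converges as though $F$ were concave. Because $\Phi$ is balanced, it takes $O(\kappa/\varepsilon^2)$ steps.

The real run draws $Y$ from $\nu^t$ instead, so one step of the two runs differs by $\mathrm{KL}(\nu^\star\|\nu^t)$. This is also the potential that the guided run decreases, and so its expectation stays below $\kappa$. The two entire runs thus differ by $O(\kappa^2/\varepsilon^2)$ in KL divergence. An event that is likely for the guided run has probability $\exp(-O(\kappa^2/\varepsilon^2))$ for the real one. The full proof is in Appendix B.

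### 3.4 Results for End-Tasks

The following consequences are proved in Appendix C.

**Corollary 3.5 (Search and testing).** *Suppose that every $\nu\in\mathcal A$ has budget at most $\kappa$. At cost*
$$\mathrm{poly}\big(N,\log(1/\delta)\big)\cdot\exp\big(O(\kappa^2/\varepsilon^2)\big),$$
*one can solve the search problem and estimate $V(f)$ within $\varepsilon$, with probability at least $1-\delta$. At the same cost, each test in Section 2.2 can be performed with specificity and sensitivity at least $1-\delta$.*

Recourse often has to work for several models at once, for example after retraining. This requires no additional restarts.

**Corollary 3.6 (Several models).** *Given finitely many models with value functions $F_i$, run each step on a model minimizing $F_i(\nu^t)$. Then Theorem 3.4 holds with $\min_iF_i$ in place of $F$.*

Counterfactual explanations [34] and mask learning [17] are usually posed with a penalty on the size of the change. For such objectives, convexity is unnecessary. Give each feature a finite menu of options. Option $b$ for feature $j$ has a distribution $\pi_{j,b}$ and a price $c_{j,b}\ge\mathrm{KL}(\pi_{j,b}\|\mu_j)$, and each menu contains an option of price zero.

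**Corollary 3.7 (Discrete choices).** *For $\lambda\in(0,1]$, the objective*
$$J(b_1,\dots,b_p)=F(\pi_{1,b_1},\dots,\pi_{p,b_p})-\lambda\sum_jc_{j,b_j}$$
*can be maximized within $\varepsilon$ with probability at least $1-\delta$. The cost is $\exp(O(\lambda^{-2}\varepsilon^{-2}))$ times a polynomial in $N$, the total menu size and $\log(1/\delta)$.*

For instance, the options "leave random", "keep" and "delete", at prices $0$, $1$ and $1$, yield a globally near-optimal sparse mask for any classifier.

## 4 Guarantees for Gradient-Based Methods

The argument extends to stochastic gradient ascent whenever the law of the gradient estimate changes slowly with the parameter. Let $\mathcal C\subseteq\mathbb R^p$ be nonempty, closed and convex, with Euclidean projection $\Pi_{\mathcal C}$. Proofs for this section are in Appendix D.

**Theorem 4.1.** *Let $F$ be continuously differentiable. Suppose that at each $\theta\in\mathcal C$ one can draw a vector $v\sim P_\theta$, where for all $\theta,\theta'\in\mathcal C$,*
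$$\mathbb E_\theta v=\nabla F(\theta),\qquad\mathbb E_\theta\|v\|^2\le B^2,\qquad\mathrm{KL}(P_{\theta'}\|P_\theta)\le K\|\theta'-\theta\|^2.$$
*Start at $\theta^0=\Pi_{\mathcal C}(0)$, and iterate $\theta^{t+1}=\Pi_{\mathcal C}(\theta^t+\varepsilon B^{-2}v^t)$ with $v^t\sim P_{\theta^t}$ for $T=\lceil2B^2R^2/\varepsilon^2\rceil$ steps. For every $\theta^\star\in\mathcal C$ with $\|\theta^\star\|\le R$,*
$$\mathbb P\Big[\max_{t\le T}F(\theta^t)\ge F(\theta^\star)-\varepsilon\Big]\ge\tfrac14\exp\big(-\tfrac23KR^2T\big).$$

In the rest of this section, $f:\mathbb R^p\to[0,1]$ is measurable and $R\ge1$. The quantity $R^2$ plays the role of $\kappa$.

### 4.1 SmoothGrad

Place the example at the origin, and measure features in units of their implementation noise. The value of a shift $\theta$ is $F(\theta)=\mathbb Ef(\theta+G)$, where $G\sim\mathcal N(0,I)$. With independent standard Gaussian vectors $G_0,\dots,G_p$, define
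$$Y=\theta+\frac{G_0}{\sqrt2},\qquad v=\frac{\sqrt2}{p}\sum_{i=1}^p\Big(f\Big(Y+\frac{G_i}{\sqrt2}\Big)-\frac12\Big)G_i.\tag{2}$$
This is the standard derivative-free estimate of the SmoothGrad attribution, taken at a randomly perturbed point $Y$.

**Corollary 4.2.** *For every $f$, the estimate (2) satisfies the conditions of Theorem 4.1 with $B=K=1$. A run uses $O(pR^2/\varepsilon^2)$ evaluations and succeeds with probability at least $\frac14\exp(-2R^4/\varepsilon^2)$.*

For models that are stable under noise, this also answers deterministic questions.

**Corollary 4.3.** *Let $\mathcal D$ be a compact convex set within distance $r$ of an example $x$, and let $0<\sigma\le r$. Suppose that $|\mathbb Ef(y+\sigma G)-f(y)|\le\varepsilon$ for all $y\in\mathcal D$. Then*
$$p\cdot\exp\big(O(r^4\sigma^{-4}\varepsilon^{-2})\big)\log(2/\delta)$$
*exact evaluations find $y\in\mathcal D$ with $f(y)\ge\sup_{\mathcal D}f-3\varepsilon$, with probability at least $1-\delta$. The hypothesis holds in each of the following cases:*

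- *$f$ is twice continuously differentiable, $|\Delta f|\le\Lambda$ on $\mathbb R^p$, and $\sigma^2\le2\varepsilon/\Lambda$;*
- *$f(y)=g(Wy)$ for a matrix $W$ and an $L$-Lipschitz $g$, and $\sigma\le\varepsilon/(L\|W\|_F)$.*

Taking $\mathcal D$ to be a box gives the original spurious-feature task of [5]. Under a Lipschitz assumption alone, that task needs exponentially many evaluations in $p$ [5, Theorem D.2].

### 4.2 Dependent Features

When features are dependent, a user may want a change in one feature to carry the others along, as in conditional SHAP. The natural interventions are then exponential reweightings of the data distribution, which attain prescribed feature means at the least KL divergence. For a distribution $\mu$ on $\mathbb R^p$, define
$$\mu_{w,t}(dx)\propto\exp\big(\langle w,x\rangle-t\|x\|^2/2\big)\,\mu(dx),\qquad F(\theta)=\mathbb E_{\mu_{\theta,0}}f .$$

**Assumption 1.** For all $w\in\mathbb R^p$ and $t\in[0,1]$, the distribution $\mu_{w,t}$ is well defined, can be sampled, and has covariance at most $I$.

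The covariance bound holds, after a dimension-free rescaling, for strongly log-concave distributions (by the Brascamp–Lieb inequality) and for high-temperature Ising models [16].

**Theorem 4.4.** *Under Assumption 1, for every $f$ there is an estimate satisfying the conditions of Theorem 4.1 with $B^2=6$ and $K=2$. It uses $p$ evaluations and $O(p)$ samples. A run succeeds with probability at least $\frac14\exp(-18R^4/\varepsilon^2)$.*

## 5 Matching Lower Bounds

Some exponential dependence on $\kappa$ is unavoidable for black-box methods, since a model may respond to just one of $e^\kappa$ values of a feature. We show that the full exponent $\kappa^2/\varepsilon^2$ is necessary, even when the model is known.

**Assumption 2.** There are constants $d,\gamma,c_0>0$ such that no randomized algorithm solves the following problem in time $O(2^{c_0p})$. Given a number $k$ and a graph with $p$ vertices, $m$ edges and degrees in $[1,d]$, decide whether its maximum cut is at most $k$ or at least $k+\gamma m$.

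This follows from the randomized Gap Exponential Time Hypothesis [13, 21] by the standard linear-size reductions to bounded-degree Max-Cut [2, 25].

**Theorem 5.1.** *Under Assumption 2, there are constants $c,c',\kappa_0>0$ with the following property. Let $\kappa=\kappa(p)$ be computable in polynomial time, with $\kappa_0\le\kappa\le c\sqrt p$ for large $p$, and let $\varepsilon=c\kappa/\sqrt p$. No randomized algorithm running in time $\exp(c'\kappa^2/\varepsilon^2)$ estimates the optimal value within $\varepsilon$ with probability $2/3$.*

*This holds when $f$ is given by an explicit formula and the action set is a box. It holds both for masks with budget $\kappa$ and for Gaussian shifts with $R^2=\kappa$.*

The range runs from constant budget and vanishing error to growing budget and constant error. The exponents in Theorem 3.4, Corollary 4.2 and Theorem 4.4 are therefore optimal in both parameters jointly. Some limit on dependence is also necessary.

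**Proposition 5.2.** *Without Assumption 1, estimating $\max_{\theta\in\mathcal C}\mathbb E_{\mu_{\theta,0}}f$ within some constant $\varepsilon>0$ is NP-hard. This holds even when $\mu$ is uniform on a given list of points, $\mathcal C$ is a box in the unit ball, and $\mathrm{KL}(\mu_{\theta,0}\|\mu)\le1$ throughout $\mathcal C$.*

Both results are proved in Appendix E.

## 6 Related Literature

Much of the theory of local explanation is negative. Besides [5], Günther et al. [18] show that common explanations are uninformative on rich model classes, and Artelt et al. [4] collect and extend hardness results for counterfactuals. Positive results typically restrict the model. Blanc et al. find optimal counterfactuals for monotone models [6] and succinct explanations for models of small certificate complexity [7]. We instead leave the model arbitrary and bound the information in the intervention.

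The closest algorithmic results concern Gaussian inputs. De, Mossel and Neeman [10] test correlation with low-dimensional functions using a dimension-free number of queries. Diakonikolas et al. [11] learn such functions agnostically in time polynomial in $p$. Both works extract a subspace from gradients of a smoothed model. The likelihood ratio of a Gaussian shift is a function of one direction, so qualitative tractability over a Euclidean ball can be expected from their methods. However, their general bounds are exponential in moment and smoothness parameters that here have size $e^{\Theta(R^2)}$. To our knowledge, a singly exponential running time, its optimal exponent, and the guarantees for general product and dependent baselines are new.

In randomized smoothing, Cohen et al. [8] and Mohapatra et al. [22] give one-sided bounds on the effect of a shift. Salman et al. [30] search for effective shifts by noisy gradient steps, without a global guarantee. Existing global guarantees for noisy non-convex optimization involve quantities that depend on the objective or can be exponential in the dimension [28, 35].

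Our proofs draw on several known ideas. The potential functions come from stochastic mirror descent [23]. Bounding the chance that a random search moves towards an unknown solution is the idea behind Schöning's algorithm [31]. Related guessing arguments underlie approximation schemes for dense problems [3] and free games [1], and the conversion of online learners into proper agnostic ones [12]. We also use Owen's integral formula for Shapley values [24] and Eldan's stochastic localization [15]. What we add is that completeness supplies the exact linearization (1), with dimension-free variance, at an information cost bounded by the potential itself.

## 7 Conclusion

One attribution with a fixed baseline may say nothing about an end-task. A short sequence of attributions with a moving baseline solves the task with a probability that depends on neither the model nor the dimension. Under Gap-ETH, no method achieves a better exponent in its running time, up to a constant factor.

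These guarantees are useful when $\kappa^2/\varepsilon^2$ is small compared with $p$. Pinning every feature to a precise value requires a budget that grows with $p$, and there the lower bound of [5] still applies. A natural next problem is to identify properties of trained models under which far fewer restarts suffice.

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
3. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.
4. A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455.
5. B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. arXiv:2212.11870; *PNAS*, 2024.
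6. G. Blanc, C. Koch, J. Lange, L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. *ICML*, 2022.
7. G. Blanc, J. Lange, L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.
8. J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
9. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
10. A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.
11. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
12. I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.
13. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
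14. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.
15. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
16. R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.
17. R. Fong, A. Vedaldi. Interpretable explanations of black boxes by meaningful perturbation. *ICCV*, 2017.
18. E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt, U. von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441.
19. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.
20. S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
21. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
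22. J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
23. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
24. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
25. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
26. M. Pawelczyk, T. Datta, J. van den Heuvel, G. Kasneci, H. Lakkaraju. Probabilistically robust recourse. *ICLR*, 2023.
27. V. Petsiuk, A. Das, K. Saenko. RISE: Randomized input sampling for explanation of black-box models. *BMVC*, 2018.
28. M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. *COLT*, 2017.
29. N. Ross. Fundamentals of Stein's method. *Probability Surveys*, 2011.
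30. H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
31. U. Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. *FOCS*, 1999.
32. D. Smilkov, N. Thorat, B. Kim, F. Viégas, M. Wattenberg. SmoothGrad: Removing noise by adding noise. arXiv:1706.03825.
33. M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.
34. S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harvard Journal of Law & Technology*, 2018.
35. C. Xu. Global optimization with a power-transformed objective and Gaussian smoothing. arXiv:2412.05204.

## A Proofs for SHAP

Let $\omega(k)=k!\,(p-1-k)!/p!$. SHAP is defined by
$$\Phi(f,\nu,y)_j=\sum_{S\subseteq[p]\setminus\{j\}}\omega(|S|)\ \mathbb E_{X\sim\nu}\big[f(y_{S\cup\{j\}},X_{(S\cup\{j\})^c})-f(y_S,X_{S^c})\big].$$

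**Proof of Proposition 3.3.** The sum above is the expected increment due to feature $j$ when the features are switched from $X$ to $y$ in uniformly random order. These increments telescope, which proves completeness.

Fix $\nu$ and $y$. For $\alpha\in[0,1)$, let $Z$ have independent coordinates $Z_i\sim(1-\alpha)\nu_i+\alpha\delta_{y_i}$, and define
$$m_j^\alpha(a)=\mathbb Ef(Z_{-j},a),\qquad\psi_j^\alpha(a)=m_j^\alpha(a)-\mathbb E_{\nu_j}m_j^\alpha .$$
Since $\omega(k)=\int_0^1\alpha^k(1-\alpha)^{p-1-k}\,d\alpha$, we have Owen's formula
$$\phi^{\nu,y}=\int_0^1\psi^\alpha\,d\alpha.\tag{3}$$
Hence the entries of the profile lie in $[-1,1]$, and $\langle\nu,\phi^{\nu,y}\rangle=0$.

The variable $m_j^\alpha(Z_j)-\mathbb Ef(Z)$ is the orthogonal projection of $f(Z)-\mathbb Ef(Z)$ onto the mean-zero functions of $Z_j$. These $p$ subspaces are mutually orthogonal, so Bessel's inequality gives
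$$\sum_j\operatorname{Var}m_j^\alpha(Z_j)\le\operatorname{Var}f(Z)\le\tfrac14 .$$
The law of $Z_j$ dominates $(1-\alpha)\nu_j$, so $\operatorname{Var}m_j^\alpha(Z_j)\ge(1-\alpha)\operatorname{Var}_{\nu_j}m_j^\alpha$. It follows that $\|\psi^\alpha\|_\nu^2\le1/(4(1-\alpha))$. By the triangle inequality,
$$\|\phi^{\nu,y}\|_\nu\le\int_0^1\frac{d\alpha}{2\sqrt{1-\alpha}}=1.\qquad\square$$

Formula (3) also gives the estimate used in Section 3.1. Draw $\alpha$ uniformly, then $Z$ as above, and independently $X_j\sim\nu_j$. The difference $f(Z_{-j},a)-f(Z_{-j},X_j)$ lies in $[-1,1]$ and has mean $\phi^{\nu,y}_j(a)$.

## B Proofs for Possibility Results

### B.1 Guided Runs

**Lemma B.1.** *Consider a process with a fixed initial state $s_0$, in which $s_{t+1}$ is a function of $s_t$ and a draw from $P(\cdot\mid s_t)$. Some states are called good. Let $D\ge0$ be a function on states with $D(s_0)\le D_0$, and let $\gamma>0$. Suppose that each state $s$ that is not good and has $D(s)<\infty$ admits a law $Q(\cdot\mid s)$ for the draw such that*

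1. *$\mathrm{KL}\big(Q(\cdot\mid s)\,\|\,P(\cdot\mid s)\big)\le K_0D(s)$, and*
2. *under $Q(\cdot\mid s)$, the next state $s'$ satisfies $\mathbb ED(s')\le D(s)-\gamma$.*

*If $T\ge2D_0/\gamma$, then one of $s_0,\dots,s_T$ is good with probability at least $\frac14\exp(-2K_0D_0T)$.*

**Proof.** Let $\tau$ be the first time at which the state is good, and let $E=\{\tau\le T\}$. Let $\mathbb P$ be the law of the first $T$ draws. Let $\mathbb Q$ be their law when $Q$ is used at times $t<\tau$ and $P$ is used afterwards.

By condition 2, $D(s_{t\wedge\tau})+\gamma(t\wedge\tau)$ is a nonnegative supermartingale under $\mathbb Q$. Therefore
$$\gamma T\,\mathbb Q(\tau>T)\le D_0,\qquad\mathbb E_{\mathbb Q}\big[D(s_t)\mathbf 1\{t<\tau\}\big]\le D_0\quad\text{for all }t\le T.$$
The first inequality gives $\mathbb Q(E)\ge\frac12$. The second, together with condition 1 and the chain rule, gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K_0D_0T$.

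Now apply the data processing inequality to the indicator of $E$. Since binary entropy is at most $\log2$,
$$K_0D_0T\ \ge\ \mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2\ \ge\ \frac12\log\frac1{\mathbb P(E)}-\log 2 .$$
Rearranging proves the lemma. $\square$

### B.2 Proof of Theorem 3.4

The state is $\nu\in\mathcal A$, and it is good if $F(\nu)\ge F(\nu^\star)-\varepsilon$. The draw is $(Y,\hat\phi)$. Set $D(\nu)=\mathrm{KL}(\nu^\star\|\nu)$.

The Pythagorean inequality for KL projection onto a convex set [9] implies
$$\mathrm{KL}(\nu^\star\|\Pi(\rho))\le\mathrm{KL}(\nu^\star\|\rho).\tag{4}$$
To apply it to tuples, identify $\nu$ with the distribution $\nu_j(a)/p$ on pairs $(j,a)$. This identification is affine and divides all divergences by $p$. In particular, $D(\nu^0)\le\kappa$.

Let $Q(\cdot\mid\nu)$ draw $Y\sim\nu^\star$ and then generate $\hat\phi$ from $(\nu,Y)$ exactly as the algorithm does. Condition 1 of Lemma B.1 holds with $K_0=1$.

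We next verify identity (1). The function $\phi^{\nu,Y}_j$ depends only on $Y_{-j}$, which is independent of $Y_j\sim\nu_j^\star$. Hence
$$\mathbb E\langle\nu^\star,\phi^{\nu,Y}\rangle=\mathbb E\sum_j\phi_j^{\nu,Y}(Y_j)=\mathbb E\sum_j\Phi(f,\nu,Y)_j=F(\nu^\star)-F(\nu),$$
where the last step is completeness. Since $\langle\nu,\phi^{\nu,Y}\rangle=0$, identity (1) follows.

Let $\nu'$ be the next state. We use (4), then $e^u\le1+u+u^2$ for $|u|\le1$ and $\log(1+u)\le u$, to obtain
$$\begin{aligned}D(\nu')&\le D(\nu)-\eta\langle\nu^\star,\hat\phi\rangle+\sum_j\log\mathbb E_{a\sim\nu_j}e^{\eta\hat\phi_j(a)}\\&\le D(\nu)-\eta\langle\nu^\star-\nu,\hat\phi\rangle+\eta^2\|\hat\phi\|_\nu^2 .\end{aligned}$$
Given $Y$, each entry of $\hat\phi$ is unbiased and has variance at most $1/p$. So $\mathbb E\|\hat\phi\|_\nu^2\le1+p\cdot\frac1p=2$. Taking expectations and using (1),
$$\mathbb E_QD(\nu')\le D(\nu)-\eta\big(F(\nu^\star)-F(\nu)\big)+2\eta^2.\tag{5}$$
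If $\nu$ is not good, the right side is at most $D(\nu)-\varepsilon^2/8$. Lemma B.1 therefore applies with $\gamma=\varepsilon^2/8$ and $D_0=\kappa$. Finally, $2\kappa T\le34\kappa^2/\varepsilon^2$. $\square$

## C Proofs for End-Tasks

**Proof of Corollary 3.5.** Let $\varepsilon'=\varepsilon/3$. Perform $M=\lceil4e^{34\kappa^2/\varepsilon'^2}\log(2/\delta)\rceil$ independent runs with accuracy $\varepsilon'$. With probability at least $1-\delta/2$, some iterate has value at least $V(f)-\varepsilon'$.

Estimate the value of every iterate from $O(\varepsilon^{-2}\log(MT/\delta))$ fresh evaluations. By Hoeffding's inequality, all estimates are within $\varepsilon'$ with probability at least $1-\delta/2$. On both events, the largest estimate is within $2\varepsilon'$ of $V(f)$, and its iterate has value at least $V(f)-3\varepsilon'$.

The three test statistics are, respectively,
$$V(f),\qquad V(f)+V(1-f)-1,\qquad 2\max_{\pm}V\Big(\frac{1\pm(f-g)}2\Big)-1.$$
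Estimate each $V$ within $\varepsilon/5$, with failure probability $\delta/2$. Reject when the resulting estimate of $\Gamma(f)$ exceeds $v+\varepsilon/2$. $\square$

**Proof of Corollary 3.6.** Let $F=\min_iF_i$. If $i$ attains the minimum at $\nu$, then $F_i(\nu^\star)-F_i(\nu)\ge F(\nu^\star)-F(\nu)$. So (5) for $F_i$ implies (5) for $F$, and the rest of the proof is unchanged. $\square$

**Proof of Corollary 3.7.** Let $b^\star$ be optimal, with objective $J^\star$ and total price $c^\star$. The free options show that $J^\star\ge0$, so $c^\star\le1/\lambda$.

For each multiple $c$ of $\varepsilon/\lambda$ in $[0,2/\lambda]$, let $\mathcal A_c$ consist of the tuples $\nu_j=\sum_bq_j(b)\pi_{j,b}$, where each $q_j$ is a distribution on a menu and $\sum_{j,b}q_j(b)c_{j,b}\le c$. This set is a polytope. By convexity of KL divergence, its members have budget at most $2/\lambda$. Apply Corollary 3.5 to $\mathcal A_c$, and find weights $q$ for its output $\hat\nu$ by linear programming. Then draw $b_j\sim q_j$ independently.

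One grid value satisfies $c^\star\le c\le c^\star+\varepsilon/\lambda$. For this value, $\mathcal A_c$ contains the intervention given by $b^\star$. Since $F$ is affine in each $\nu_j$, a successful search gives
$$\mathbb EJ(b)\ge F(\hat\nu)-\lambda c\ge J^\star-2\varepsilon .$$
As $J\le J^\star$ always, Markov's inequality gives $J(b)\ge J^\star-4\varepsilon$ with probability at least $\frac12$.

Draw $O(\log(2/\delta))$ candidates for each $c$, estimate their objectives within $\varepsilon$, and return the best. Its objective is at least $J^\star-6\varepsilon$ with probability $1-O(\delta)$. Rescaling $\varepsilon$ and $\delta$ completes the proof. $\square$

## D Proofs for Gradient-Based Methods

### D.1 Proof of Theorem 4.1

Call $\theta$ good if $F(\theta)\ge F(\theta^\star)-\varepsilon$, and let $D(\theta)=\|\theta-\theta^\star\|^2$. Projection is non-expansive, so $D(\theta^0)\le R^2$. Define
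$$Q(\cdot\mid\theta)=\int_0^1P_{\theta+\alpha(\theta^\star-\theta)}\,d\alpha .$$
By convexity of KL divergence, $\mathrm{KL}(Q(\cdot\mid\theta)\|P_\theta)\le KD(\theta)/3$.

Under $Q$, the mean of $v$ is the average of $\nabla F$ along the segment from $\theta$ to $\theta^\star$. The fundamental theorem of calculus, which is the completeness of Integrated Gradients, gives
$$\mathbb E_Q\langle\theta^\star-\theta,v\rangle=F(\theta^\star)-F(\theta).$$
Also $\mathbb E_Q\|v\|^2\le B^2$. With $\eta=\varepsilon/B^2$, every state that is not good therefore satisfies
$$\mathbb E_QD(\theta')\le D(\theta)-2\eta\varepsilon+\eta^2B^2=D(\theta)-\varepsilon^2/B^2.$$
Apply Lemma B.1 with $K_0=K/3$, $D_0=R^2$ and $\gamma=\varepsilon^2/B^2$. $\square$

### D.2 Proofs of Corollaries 4.2 and 4.3

Let $h(y)=\mathbb Ef(y+G/\sqrt2)$, so that $F(\theta)=\mathbb Eh(Y)$. Differentiating the Gaussian density gives $\mathbb E[v\mid Y]=\nabla h(Y)$, and hence $\mathbb Ev=\nabla F(\theta)$.

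Since $|f-\frac12|\le\frac12$, the Cauchy–Schwarz inequality in each unit direction gives $\|\nabla h\|^2\le\frac12$. The total variance of $v$ given $Y$ is at most $\frac2p\cdot\frac p4=\frac12$. Thus we may take $B=1$.

The law of $v$ depends on $\theta$ only through $Y\sim\mathcal N(\theta,I/2)$, so data processing gives $K=1$. Finally, $T\le3R^2/\varepsilon^2$. This proves Corollary 4.2.

For Corollary 4.3, apply this result to the model $z\mapsto f(x+\sigma z)$, with $\mathcal C=(\mathcal D-x)/\sigma$ and $R=r/\sigma$. An iterate $\theta$ within $\varepsilon$ of the smoothed optimum has $f(x+\sigma\theta)\ge\sup_{\mathcal D}f-3\varepsilon$. Perform $\lceil4e^{2R^4/\varepsilon^2}\log(1/\delta)\rceil$ runs, evaluate $f$ at every iterate, and return the best point.

In the first listed case, Dynkin's formula bounds the smoothing error by $\sigma^2\Lambda/2$. In the second, the error is at most $L\sigma\,\mathbb E\|WG\|\le L\sigma\|W\|_F$. $\square$

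### D.3 Proof of Theorem 4.4

For $X\sim\mu_{w,t}$, write $c(w,t)=\operatorname{Cov}(f(X),X)$ and $A(w,t)=\operatorname{Cov}(X)$. Then $\nabla F(\theta)=c(\theta,0)$. Assumption 1 and the Cauchy–Schwarz inequality give $\|c(w,t)\|\le\frac12$.

The logarithm of the normalizing constant of $\mu_{w,t}$ has Hessian $A(w,t)\preceq I$ in $w$. Consequently, every $\mu_{w,t}$ is $1$-sub-Gaussian about its mean, and
$$\mathrm{KL}(\mu_{\theta',0}\|\mu_{\theta,0})\le\tfrac12\|\theta'-\theta\|^2.\tag{6}$$

**A formula for the gradient.** Let $X\sim\mu_{\theta,0}$, and let $W_t=\theta+tX+\beta_t$, where $\beta$ is an independent standard Brownian motion. We use two standard facts of stochastic localization [14, 15]. First, the conditional law of $X$ given $(W_s)_{s\le t}$ is $\mu_{W_t,t}$. Second, there is a Brownian motion $\tilde\beta$ such that, for every bounded or linear $g$, the martingale $M_t^g=\mathbb E_{\mu_{W_t,t}}g$ satisfies
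$$dM_t^g=\big\langle\operatorname{Cov}_{\mu_{W_t,t}}(g(X),X),\,d\tilde\beta_t\big\rangle .$$
Apply this to $f$ and to the coordinate functions. The law of total covariance at time $1$ and the Itô isometry give
$$\nabla F(\theta)=\mathbb E\,c(W_1,1)+\int_0^1\mathbb E\big[A(W_t,t)\,c(W_t,t)\big]\,dt.\tag{7}$$

**The estimate.** With probability $\frac12$, set $t=1$. Otherwise, draw $t\in(0,1)$ with density $\frac32\sqrt t$. Draw $W=\theta+tX+\sqrt t\,G$, where $X\sim\mu_{\theta,0}$. From independent samples $U_i,U_i',Z_i,Z_i'$ of $\mu_{W,t}$, form
$$\hat c=\frac1p\sum_{i=1}^p\big(f(U_i)-\tfrac12\big)(U_i-U_i'),\qquad\hat A=\frac1{16p}\sum_{i=1}^{16p}\xi_i\xi_i^\top,\qquad\xi_i=\frac{Z_i-Z_i'}{\sqrt2}.$$
Output $v=2\hat c$ if $t=1$, and $v=\frac4{3\sqrt t}\hat A\hat c$ otherwise. Given $(t,W)$, the estimates $\hat c$ and $\hat A$ are independent and unbiased for $c(W,t)$ and $A(W,t)$. So (7) gives $\mathbb Ev=\nabla F(\theta)$.

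**Second moment.** Condition on $(t,W)$. Each summand of $\hat c$ has second moment at most $p/2$, so $\mathbb E\|\hat c\|^2\le\frac14+\frac12=\frac34$.

Each $\xi_i$ is centred and $1$-sub-Gaussian, so its projection on any unit vector has fourth moment at most $16$. Applying Cauchy–Schwarz coordinate by coordinate gives $\mathbb E[\|\xi_i\|^2\langle\xi_i,u\rangle^2]\le16p\|u\|^2$ for every $u$. Hence $\mathbb E\|\hat Au\|^2\le2\|u\|^2$, and so $\mathbb E\|\hat A\hat c\|^2\le\frac32$. Averaging over $(t,W)$,
$$\mathbb E\|v\|^2\le\frac12\cdot4\cdot\frac34+\frac12\int_0^1\frac32\sqrt t\cdot\frac{16}{9t}\cdot\frac32\,dt=\frac{11}2\le6 .$$

**Divergence.** Given $(t,W)$, the law of $v$ does not depend on $\theta$. For fixed $t$, the chain rule and (6) bound the KL divergence between the laws of $(X,W)$ under $\theta'$ and under $\theta$ by
$$\Big(\frac12+\frac1{2t}\Big)\|\theta'-\theta\|^2\le\frac{\|\theta'-\theta\|^2}t .$$
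Since $\mathbb E[1/t]=\frac12+\frac32=2$, we may take $K=2$. Finally, $T\le13R^2/\varepsilon^2$, so $\frac23KR^2T\le18R^4/\varepsilon^2$. $\square$

## E Proofs for Lower Bounds

### E.1 Proof of Theorem 5.1

Take a graph as in Assumption 2, with edge set $E$ and maximum cut $\mathrm{MC}$. We have $p/2\le m\le dp$, and we may assume $0\le k\le(1-\gamma)m$. Implied constants below depend only on $d$. Set $c=\min\{d^{-1/2},\gamma/13\}$ and $b=\sqrt{\kappa/p}$, and define
$$q(y)=-\frac1{\sqrt m}\sum_{ij\in E}y_iy_j,\qquad f(y)=\frac{1+\sin q(y)}2 .$$

Actions are indexed by $z\in[-b,b]^p$. Under action $z$, the coordinates of $X$ are independent with means $z_j$. They are $\pm1$-valued for masks, and Gaussian with unit variance for shifts. In both cases $\|z\|^2\le\kappa$. For masks the budget is at most $\|z\|^2$, because KL divergence is at most $\chi^2$ divergence in each coordinate.

**The value of an action.** We have $\mathbb Eq(X)=q(z)$. Writing $\sigma_j^2=\operatorname{Var}X_j\in[1-b^2,1]$,
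$$\operatorname{Var}q(X)=\frac1m\Big[\sum_{ij\in E}\sigma_i^2\sigma_j^2+\sum_j\sigma_j^2\Big(\sum_{i:\,ij\in E}z_i\Big)^2\Big]=1+O(b^2)=1+O(p^{-1/2}).$$

We use Stein's bound for local dependence [29, Section 3.2]. Suppose that the variables $U_e$ are centred, that each is independent of all the others outside a set of at most $D$ indices, and that $s^2=\operatorname{Var}\sum_eU_e$. Then the Wasserstein distance from $s^{-1}\sum_eU_e$ to $\mathcal N(0,1)$ is
$$O\Big(D^2s^{-3}\sum_e\mathbb E|U_e|^3+D^{3/2}s^{-2}\Big(\sum_e\mathbb EU_e^4\Big)^{1/2}\Big).$$
For the centred edge terms of $q(X)$ we have $D\le2d$, $\mathbb E|U_e|^3=O(m^{-3/2})$ and $\mathbb EU_e^4=O(m^{-2})$. The bound is therefore $O(p^{-1/2})$. The sine function is Lipschitz, and $\mathbb E\sin(a+G)=e^{-1/2}\sin a$ for a standard normal $G$. So, uniformly in $z$,
$$F(z)=\frac12+\frac{\sin q(z)}{2\sqrt e}+O(p^{-1/2}).$$

**The gap.** On the box, $|q(z)|\le b^2\sqrt m\le\kappa\sqrt{d/p}\le1$. Since $q$ is multilinear, its maximum is attained at a vertex and equals $b^2(2\,\mathrm{MC}-m)/\sqrt m$. Between the two cases of Assumption 2, this maximum differs by at least $2\gamma b^2\sqrt m\ge\sqrt2\,\gamma\kappa/\sqrt p$.

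The derivative of the sine function is at least $\frac12$ on $[-1,1]$. Hence the optimal values in the two cases are separated by a computable interval of length at least
$$\frac{\sqrt2\,\gamma\kappa}{4\sqrt{ep}}-O(p^{-1/2})\ \ge\ \frac{\gamma\kappa}{6\sqrt p}\ >\ 2\varepsilon,$$
provided that $\kappa_0$ is large enough. An estimate within $\varepsilon$ therefore decides the Max-Cut instance. Since $\kappa^2/\varepsilon^2=p/c^2$, the theorem follows with $c'=c^2c_0/2$. $\square$

### E.2 Proof of Proposition 5.2

Take a graph with $p$ vertices and $m$ edges. Let $\mu$ be uniform on the $4m$ points $\sqrt p\,(se_i+s'e_j)$, where $ij\in E$ and $s,s'\in\{\pm1\}$. Let $f$ equal $1$ at such a point if $s\ne s'$, and $0$ otherwise.

Fix a constant $\beta\in(0,\frac14]$, and let $\mathcal C=\{u/\sqrt p:u\in[-\beta,\beta]^p\}$. This box lies in the unit ball. Each permitted reweighting has density at most $e^{4\beta}$ with respect to $\mu$, so its KL divergence is at most $1$. Summing over the four sign patterns of each edge gives
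$$2F(u/\sqrt p)-1=\frac{-\sum_{ij\in E}\sinh u_i\sinh u_j}{\sum_{ij\in E}\cosh u_i\cosh u_j}.$$

Let $h=2\,\mathrm{MC}/m-1\in[0,1]$. The numerator is multilinear in the variables $\sinh u_i$, so its maximum is $mh\sinh^2\beta$, attained at a vertex of the box. The denominator is always at least $m$, and it equals $m\cosh^2\beta$ at every vertex. Therefore
$$h\tanh^2\beta\ \le\ 2\max_{\mathcal C}F-1\ \le\ h\sinh^2\beta .$$
An estimate of $\max_{\mathcal C}F$ within $\varepsilon=\beta^4$ thus determines $\mathrm{MC}/m$ within $O(\beta^2)$. For a sufficiently small constant $\beta$, this is NP-hard [19]. $\square$
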